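# Universal Hitting-Path Metrics on Large Unweighted Neighborhood Graphs: Lost in Space or Geodesic

Claude

*Autonomous unpublished manuscript*

## Abstract

A node metric for large graphs should tell near points from far ones, and it should register how well two points are connected. The commute distance fails the first requirement and the shortest path distance fails the second. The algebraic path problem (APP) over hitting paths generates many metrics intended to meet both. We prove that on large unweighted neighborhood graphs such metrics cannot do so.

Consider any distance $g(F_{xy})+g(F_{yx})$, where $F_{xy}$ is the law of the hitting time from $x$ to $y$, that satisfies the triangle inequality on every finite irreducible Markov chain. The function $g$ is otherwise arbitrary and may change with the sample size. On graphs sampled from a closed manifold, either the distance is lost in space, meaning that a fixed fraction of arbitrarily close pairs stay apart, or it is asymptotically a function of the shortest path distance on almost all pairs. On regular neighborhood graphs, the same holds for every semiring and strong bimonoid whose APP defines a metric on all directed multigraphs of that out-degree. For $n$ samples in dimension $\nu$, we assume that the bandwidth $h$ satisfies $nh^\nu/\log n\to\infty$, $h\log n\to0$ and $nh^4\ge n^c$ for some $c>0$. The last condition is automatic for $\nu\ge5$.

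## 1. Introduction

Learning on a graph usually starts from a notion of distance between its nodes. When the graph is built from data, this distance should reflect both the positions of the points and the clusters and bottlenecks between them.

Each of the two classical choices misses part of this. The shortest path distance depends on one path, so a thin bridge counts as much as a wide one. The commute distance uses all paths, but in large graphs it gets "lost in space": it depends only on the degrees of its endpoints (von Luxburg et al., 2010; 2014).

Fita Sanmartín et al. (2022) approach this problem through the algebraic path problem (APP). One labels the edges by elements of a semiring, or more generally a strong bimonoid, aggregates the hitting paths between two nodes, maps the result to a real number and symmetrizes. They obtain the log-norm distances, which are designed to combine the strengths of the classical metrics (Table 1). They also give sufficient conditions for a semiring to define a metric on every graph, as a guide to further designs.

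This leaves open whether some semiring achieves the goal. We show that on large unweighted regular neighborhood graphs none does. For distances that depend only on the law of the hitting time, regularity is not needed. Unless such a metric is lost in space, it asymptotically carries no more information than the shortest path distance.

*Table 1. Distances covered by our results. Edge costs are 1, $T$ is the hitting time, $\mu>0$ and $r\ge1$. All parameters may depend on the sample size.*

| Distance | One direction of the distance | Neighborhood graphs covered |
|---|---|---|
| Commute ($r=1$), exp-norm | $\mathbb E\,T^{1/r}$ | all in Definition 2.3 |
| Potential ($r=1$), log-norm | $-\mu^{-1}\log\mathbb E\,e^{-\mu T^{1/r}}$ | all in Definition 2.3 |
| Shortest path ($r=1$), min-norm | $(\min T)^{1/r}$ | all in Definition 2.3 |
| Any universal rule | any function of the law of $T$ | all in Definition 2.3 |
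| Any semiring or strong bimonoid that defines a metric | any function of $\mathrm{APP}^h$ | the regular ones |

We assume no monotonicity, continuity or distributivity. We use only that the triangle inequality holds on every directed graph. The proof constructs auxiliary graphs in which three nodes have prescribed hitting laws, taken from different places or different data sets. These triangles show that multiplying the probabilities of short paths by a power of $n$ costs only a bounded number of steps between nearby points. Densities and bottlenecks of fixed shape have no larger effect than this, up to an arbitrarily small change of length.

In summary, we: 1) realize prescribed hitting laws between three nodes (Lemma 3.3); 2) bound the sensitivity of every universal metric to polynomial factors on graphs that mix rapidly (Theorem 3.7); 3) prove that on unweighted neighborhood graphs, in the bandwidth range of Definition 2.3, such a metric is lost in space or asymptotically a function of the shortest path distance (Theorem 4.2 and Corollary 4.3).

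### 1.1. Related Work

Interpolations between the commute and shortest path distances include the potential distance (Kivimäki et al., 2014; Françoisse et al., 2017) and the walk distances (Chebotarev, 2012). Françoisse et al. conjecture that interpolating alleviates the lost-in-space effect. Our theorem identifies what must be given up whenever the effect is removed.

The closest analysis is due to Hashimoto et al. (2015). They study the Laplace transform of the hitting time on spatial graphs, prove a geodesic consistency result, and exhibit a density-dependent correction in dimension one. These two results use the time to hit a neighborhood of the target, so they concern quantities outside our class. Rola (2026) obtains a geodesic limit for a free-energy dissimilarity that is not a metric. Both works treat a particular formula. We know of no earlier result that constrains all metrics of the APP form.

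The $p$-resistances (Gurvich, 2010; Alamgir & von Luxburg, 2011) and diffusion distances (Coifman & Lafon, 2006) use information beyond the hitting laws of the pair, and our theorem does not apply to them.

Our tools have several sources. Splitting hitting paths at a third node is the basic device of Fita Sanmartín et al. (2022, Lemma F.2), and we run it in reverse. We realize single laws using O'Cinneide (1990). The regular case combines a lattice construction of Lind (1984) with the state splitting of Marcus (1979); compare Bassino et al. (2000). The geometric estimates adapt methods of Moser (1961), Davies (1993) and Norris (1997), and pass from points to cells in the manner of García Trillos & Slepčev (2016).

## 2. Preliminaries

### 2.1. Hitting Laws

A *chain* is a finite strongly connected directed graph with positive transition probabilities on its edges. Loops and parallel edges are allowed. It is *$D$-regular* if every node has $D$ outgoing edges, each of probability $1/D$. An undirected graph carries its simple random walk, with each loop counted once in the degree.

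Let $T_{xy}$ be the time that the walk from $x$ takes to reach $y$. We identify its law with the series $F_{xy}(z)=\mathbb E\,z^{T_{xy}}$, and write $F[t]$ for the coefficient of $z^t$ in $F$. In a sum of hitting times, the summands are independent.

**Definition 2.1.** A *rule* is a function $g$ from hitting laws to $[0,\infty)$. Its distance is given by $d_g(x,x)=0$ and
$$d_g(x,y)=g(F_{xy})+g(F_{yx})\qquad(x\ne y).\tag{1}$$
The rule is *universal* if $d_g$ satisfies the triangle inequality on every chain. It is *$D$-universal* if $d_g$ is defined and satisfies the triangle inequality on every $D$-regular chain. It is *admissible* for two graphs if it is universal, or if it is $D$-universal and both graphs are $D$-regular.

The first three rows of Table 1 are universal rules (Fita Sanmartín et al., 2022).

### 2.2. Algebraic Path Problem

A strong bimonoid $(S,\oplus,\otimes,\bar0,\bar1)$ satisfies the semiring axioms, except possibly distributivity. Given edge labels $c(e)\in S$ and a map $\tilde g:S\to[0,\infty]$, the APP distance is
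$$\tilde g\big(\mathrm{APP}^h(x,y)\big)+\tilde g\big(\mathrm{APP}^h(y,x)\big),\qquad \mathrm{APP}^h(x,y)=\bigoplus_{\pi}\bigotimes_{e\in\pi}c(e).\tag{2}$$
Here $\pi$ runs over the *hitting paths* from $x$ to $y$, those that visit $y$ only at their end. In an unweighted regular graph all edges have the same cost and probability, and hence the same label.

**Lemma 2.2.** *Let $S$ be a strong bimonoid and $\ell\in S$. Suppose that (2) is defined and is a finite metric on every $D$-regular chain whose edges are all labeled $\ell$. Then on these chains it is the distance of a $D$-universal rule.*

*Proof.* The sum $\mathrm{APP}^h(x,y)$ consists of $D^tF_{xy}[t]$ copies of $\ell^{\otimes t}$ for each $t$. It therefore depends only on $F_{xy}$. ∎

### 2.3. Neighborhood Graphs

Let $M$ be a compact connected smooth Riemannian manifold without boundary, of dimension $\nu\ge2$, with geodesic distance $\operatorname{dist}$. Let $\rho$ be a positive continuous probability density on $M$.

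**Definition 2.3.** Undirected graphs $G_n$ on $n$-point sets $V_n\subset M$ are *neighborhood graphs* of bandwidth $h=h_n$ if the following hold, with error terms uniform over the nodes.

- **(G1)** Distinct nodes share at most one edge. They are adjacent if their distance is at most $(1-o(1))h$, and only if it is at most $(1+o(1))h$. Each node has $o(nh^\nu)$ loops.
- **(G2)** $M$ has a measurable partition into cells $U_x\ni x$, for $x\in V_n$, of diameter $o(h)$ and $\rho$-mass $(1+o(1))/n$.
- **(G3)** $h\log n\to0$, and $nh^4\ge n^c$ for some fixed $c>0$ and all large $n$.

Condition (G2) forces $nh^\nu\to\infty$, so the second part of (G3) is automatic for $\nu\ge5$.

Independent samples from $\rho$ almost surely satisfy (G2) if $nh^\nu/\log n\to\infty$. Indeed, choose $s=o(h)$ with $ns^\nu/\log n\to\infty$, and take the Voronoi regions of a maximal $s$-separated set. By the Chernoff bound and Borel–Cantelli, each region contains $1+o(1)$ times its expected number of points. Divide its mass equally among them.

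Thus the usual $\varepsilon$-graphs, with $\varepsilon=h$, are covered whenever (G3) holds. So are symmetric and mutual $\kappa$-nearest-neighbor graphs for smooth $\rho$. For these, multiply the metric tensor by $\rho^{2/\nu}$, which makes the density uniform, and let $h$ be the radius of a Euclidean ball of volume $\kappa/n$. All degrees are $(1+o(1))\kappa$, so adding $o(\kappa)$ loops per node makes the graph regular.

**Definition 2.4.** Given distances $d_n$ on $V_n$, let $\omega_n(\delta)$ be the average of $\min(1,d_n(x,y))$ over pairs with $\operatorname{dist}(x,y)\le\delta$. The sequence is *local* if
$$\lim_{\delta\to0}\limsup_{n\to\infty}\omega_n(\delta)=0.$$
A sequence of metrics is *lost in space* if it is not local after being scaled to have median 1.

For a lost sequence there is $c>0$ such that, for arbitrarily small $\delta$ and infinitely many $n$, a fraction $c$ of the $\delta$-close pairs are at least $c$ medians apart. Locality is a weak requirement. For example, it allows the distance to jump across a smooth cluster boundary.

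## 3. Comparing Hitting Laws

This section uses no geometry. Fix $K\ge1$ and $\gamma\in(0,1/8)$. Throughout, $n$ is sufficiently large in terms of these two constants. Set
$$\tau=n^{1/2-4\gamma},\quad N=\lceil n^{1/2-3\gamma}\rceil,\quad N_1=\lceil n^{1/2-2\gamma}\rceil,\quad W=n^{1/2-\gamma},\quad R=1+1/N.$$

A connected undirected graph on $n$ nodes, with no parallel edges other than loops, is *rapid* if:

- its degrees are at most $n$ and within a factor $K$ of each other;
- every edge between distinct nodes lies in a triangle;
- every eigenvalue of its transition matrix other than 1 has modulus at most $1-1/\tau$.

We write $F\le_N H$ if $F[t]\le H[t]$ for all $t\le N$, and define $=_N$ likewise. Multiplication by a series with nonnegative coefficients preserves both relations.

### 3.1. Tame Laws

In a rapid graph, the walk usually mixes before it hits its target, and afterward it hits at a nearly constant rate.

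**Definition 3.1.** Let $n^{-2}\le p\le2K/n$. The law $F$ of a positive integer variable $T$ is *tame with rate $p$* if $F(z)$ is rational and

- **(T1)** $\Pr(T\le N_1)\le pW$;
- **(T2)** $F[t]\ge p/2$ for $N<t\le N_1$;
- **(T3)** $\sum_{t>N+1}\big|F[t]-p\Pr(T\ge t)\big|R^t\le p$.

**Lemma 3.2.** *Each node $y$ of a rapid graph has a rate $p_y$ such that $F_{xy}$ is tame with rate $p_y$ for all but $O(n^{1-\gamma})$ nodes $x$. Whenever $F_{xy}$ is tame with this rate,*
$$\Pr(T_{xy}\le t)\le n^3F_{xy}[t]\qquad(t\le N).\tag{3}$$

The proof is in Appendix A. We call such an ordered pair $(x,y)$ tame.

Let $F$ be tame, and let $H\le_NF$ have nonnegative coefficients. Define the law $F\langle H\rangle$ by replacing $F[t]$ with $H[t]$ for $t\le N$ and adding the removed mass at time $N+1$. This law is tame with the same rate.

Call a series *$D$-integral* if $D^tF[t]\in\mathbb Z$ for every $t$. Hitting laws of $D$-regular chains are $D$-integral. Products and the operation $F\langle H\rangle$ preserve this property.

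### 3.2. Triangles with Prescribed Sides

**Lemma 3.3.** *For distinct $i,j\in\{1,2,3\}$, let $F_{ij}$ be tame with a rate $p_j$ that depends only on $j$. Suppose that*
$$F_{ik}F_{kj}\le_NF_{ij}\qquad\text{whenever }\{i,j,k\}=\{1,2,3\}.$$
*Then some chain contains three nodes with exactly these six hitting laws. If the laws are $D$-integral, the chain can be chosen $D$-regular.*

*Sketch proof.* The six laws determine what the series of paths from $i$ to $j$ avoiding $k$ must be. The hypothesis makes its early coefficients nonnegative, and a dominant simple pole makes the late ones positive. Such a series can be built from a finite graph. Appendix B gives the full proof. ∎

The next lemma is our only use of universality.

**Lemma 3.4.** *Let $A,C$ be tame with rate $p$, and let $B,C'$ be tame with rate $p'$. Suppose that $BC\le_NA$ and $AC'\le_NB$. Then every universal rule satisfies*
$$|g(A)-g(B)|\le g(C)+g(C').$$
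*The same holds for $D$-universal rules if the four laws are $D$-integral.*

*Proof.* Apply Lemma 3.3 to
$$F_{12}=A,\quad F_{32}=C,\quad F_{13}=B,\quad F_{23}=C',\quad F_{21}=F_{31}=A\langle0\rangle.$$
Two of its six inequalities are our assumptions. In the other four, the left side has the factor $A\langle0\rangle=_N0$. In the resulting chain, $|d_g(1,2)-d_g(1,3)|\le d_g(2,3)$, and the term $g(A\langle0\rangle)$ cancels. ∎

### 3.3. Suppressing Short Paths

A quadruple $(x,y,v,w)$ of distinct nodes is *generic* if the pairs $(x,y)$, $(v,y)$, $(w,y)$, $(v,w)$ and $(y,w)$ are tame, and
$$F_{vy}F_{yw}\le_NF_{vw},\qquad F_{vw}F_{wy}\le_NF_{vy}.\tag{4}$$

**Lemma 3.5.** *In a rapid graph, all but a fraction $O(n^{-\gamma})$ of the quadruples are generic.*

*Proof.* By Lemma 3.2, only (4) needs attention. Let $S_{vwy}$ be the part of $F_{vy}$ contributed by paths that visit $w\notin\{v,y\}$. A path of length $t\le N$ visits at most $N$ such nodes, so
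$$\sum_wS_{vwy}[t]\le NF_{vy}[t].$$
Markov's inequality and a union bound over $t$ give $S_{vwy}\le_N\frac12F_{vy}$ for all but $2N^2=O(n^{1-6\gamma})$ nodes $w$. Hence all but a fraction $O(n^{-6\gamma})$ of the triples satisfy both this inequality and $S_{vyw}\le_N\frac12F_{vw}$.

For such a triple, cutting a path at its first visit to $y$ gives
$$\tfrac12F_{vy}F_{yw}\le_N(F_{vy}-S_{vwy})F_{yw}=S_{vyw}\le_N\tfrac12F_{vw}.$$
The other inequality in (4) is symmetric. ∎

**Lemma 3.6.** *Let $(x,y,v,w)$ be generic in a rapid graph for which $g$ is admissible. Put $Z=F_{yw}F_{wy}$. For each integer $m\ge0$, the law $A_m=F_{vy}\langle F_{vy}Z^m\rangle$ is well defined, and*
$$g(A_m)\le g(F_{vy})+2m\,d_g(y,w).$$

*Proof.* By (4), $F_{vy}Z\le_NF_{vw}F_{wy}\le_NF_{vy}$. Therefore both $A_j$ and
$$B_j=F_{vw}\langle F_{vy}Z^jF_{yw}\rangle$$
are well defined, with rates $p_y$ and $p_w$ respectively. They satisfy
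$$B_jF_{wy}=_NA_{j+1}\le_NA_j,\qquad A_{j+1}F_{yw}\le_NA_jF_{yw}=_NB_j.$$
Lemma 3.4, with $C=F_{wy}$ and $C'=F_{yw}$, applies to both $(A_j,B_j)$ and $(A_{j+1},B_j)$. Hence $|g(A_{j+1})-g(A_j)|\le2d_g(y,w)$. Since $A_0=F_{vy}$, the claim follows. ∎

Each factor $Z$ reduces the early probabilities by a factor of at least $n$, at a cost of only twice the distance from $y$ to $w$.

**Theorem 3.7.** *Let $(x,y,v,w)$ and $(x',y',v',w')$ be generic in two rapid graphs on $n$ nodes. Suppose that, for some integer $b\ge0$ and all $t$,*
$$\begin{aligned}\Pr(T_{x'y'}+T_{vy}\le t)&\le n^b\Pr(T_{xy}\le t),\\ \Pr(T_{xy}+T_{v'y'}\le t)&\le n^b\Pr(T_{x'y'}\le t).\end{aligned}\tag{5}$$
*Then, with $m=b+3$, every admissible rule satisfies*
$$|g(F_{xy})-g(F_{x'y'})|\le d_g(y,v)+d_g(y',v')+2m\big(d_g(y,w)+d_g(y',w')\big).$$

*Proof.* Let $C$ and $C'$ be the laws $A_m$ of Lemma 3.6 for the two quadruples. By (T1),
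$$\sum_{t\le N}Z[t]\le p_yp_wW^2\le1/n.$$
For $t\le N$, inequalities (5) and (3) now give
$$(F_{x'y'}C)[t]\le n^{-m}\Pr(T_{x'y'}+T_{vy}\le t)\le n^{-3}\Pr(T_{xy}\le t)\le F_{xy}[t].$$
Symmetrically, $F_{xy}C'\le_NF_{x'y'}$. The laws $F_{xy}$ and $C$ have rate $p_y$, while $F_{x'y'}$ and $C'$ have rate $p_{y'}$. Apply Lemma 3.4 and then Lemma 3.6. ∎

This already limits cluster detection in a simple example.

**Corollary 3.8.** *Join two cliques of size $n/2$ by a regular bipartite graph of degree $j=\lceil n^{3/4}\rceil$. For large even $n$ and every admissible rule, all distances are at most 48 times the largest distance within a clique.*

*Proof.* The graph is regular of degree $D=n/2-1+j$. Its adjacency eigenvalues are $D$, $D-2j$, and numbers of modulus at most $j+1$. It is therefore rapid with $K=1$ and $\gamma=1/16$. Any two nodes are within two hops, so (5) holds with $b=2$ for all generic quadruples.

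Let $\omega$ be the largest distance within a clique. By Lemma 3.5 we can choose $x,y$ in different cliques such that $(x,y)$ and $(y,x)$ both extend to generic quadruples whose last three nodes share a clique. Compare each with a generic quadruple inside one clique. Theorem 3.7 gives $g(F_{xy}),g(F_{yx})\le23\omega$. The triangle inequality adds at most $2\omega$ for any other pair. ∎

In contrast, the same eigenvalues show that the three-step diffusion distance separates these cliques by a factor of order at least $n^{1/4}$.

## 4. What Can a Semiring See in a Large Graph?

We now verify (5) on neighborhood graphs. Let $\xi$ be uniform in the unit ball of $\mathbb R^\nu$, and define
$$\Lambda(\theta)=\log\mathbb E\,e^{\theta\xi_1},\qquad J(L,t)=\sup_{\theta\ge0}\big(\theta L/h-t\Lambda(\theta)\big)\in[0,\infty].$$
The function $J$ is nondecreasing in $L$. It depends on the graph only through $\nu$ and $h$.

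**Lemma 4.1.** *Neighborhood graphs are rapid for some fixed $K,\gamma$ and all large $n$. For every $\varepsilon>0$ there is $C$ such that, for large $n$, all nodes $x,y$ and all $t>0$,*
$$n^{-C}e^{-J(L+\varepsilon,t)}\le\Pr(T_{xy}\le t)\le n^Ce^{-J(L-\varepsilon,t)},\qquad L=\operatorname{dist}(x,y).\tag{6}$$
*The upper bound also holds for a sum of two hitting times, with $L$ the sum of the two distances. These may come from different sequences of graphs with the same $\nu$ and $h$.*

The proof occupies Appendices C, D and E.

Call a sequence of random pairs in $V_n^2$ *spread* if each value has probability $O(n^{-2})$, uniformly.

**Theorem 4.2.** *Let $G_n$ and $G_n'$ be neighborhood graphs on $(M,\rho)$ and $(M',\rho')$, with the same dimension and bandwidth. Let $g_n$ be admissible rules whose distances $d_n$ and $d_n'$ on these graphs are local. Let $(x,y)$ and $(x',y')$ be spread pairs, with any joint law such that $\operatorname{dist}(x,y)-\operatorname{dist}(x',y')\to0$ in probability. Then*
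$$d_n(x,y)-d_n'(x',y')\to0\quad\text{in probability.}$$

*Proof.* Fix a small $\delta>0$ and some $\delta'\in(0,\delta)$. For each endpoint $u\in\{x,y,x',y'\}$, draw two more nodes of its graph. Let $v_u$ be uniform among the nodes at distance between $2\delta$ and $3\delta$ from $u$. Let $w_u$ be uniform among those within distance $\delta'$.

By (G2), the quadruple $(x,y,v_y,w_y)$ takes each value with probability $O_{\delta,\delta'}(n^{-4})$. By Lemma 3.5 it is generic with probability $1-o(1)$. The same holds for $(y,x,v_x,w_x)$ and the two primed quadruples.

Let $L$ and $L'$ be the geodesic distances of the two pairs. With probability $1-o(1)$ we have $|L-L'|\le\delta$, and then
$$L+\delta/2\le L'+\operatorname{dist}(v_y,y)-\delta/2.$$
Lemma 4.1 with $\varepsilon=\delta/2$ gives the first inequality of (5). The second, and those for the reversed pairs, follow in the same way. The exponent $b$, and hence $m$, depends on $\delta$ but not on $\delta'$.

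Apply Theorem 3.7 in both directions. With probability $1-o(1)$,
$$|d_n(x,y)-d_n'(x',y')|\le\sum_{u\in\{x,y,x',y'\}}\big(d_{g_n}(u,v_u)+2m\,d_{g_n}(u,w_u)\big).\tag{7}$$

For large $n$, the law of $(u,v_u)$ is at most $C$ times the uniform law on $3\delta$-close pairs, with $C$ independent of $\delta$. The analogous bound holds for $(u,w_u)$ and $\delta'$. Therefore
$$\mathbb E\min\big(1,|d_n(x,y)-d'_n(x',y')|\big)\le C(\omega_n+\omega_n')(3\delta)+Cm(\omega_n+\omega_n')(\delta')+o(1).$$
Let $n\to\infty$, then $\delta'\to0$, and finally $\delta\to0$. ∎

Write $\operatorname{hop}(x,y)$ for the shortest path distance in $G_n$.

**Corollary 4.3.** *Let $d_n$ be metrics on neighborhood graphs, given by admissible rules and scaled to have median 1. Either they are lost in space, or there are functions $\varphi_n$ such that*
$$d_n(x,y)=\varphi_n(\operatorname{hop}(x,y))+o(1)$$
*for all but $o(n^2)$ pairs. On regular neighborhood graphs, this applies to every sequence of semirings or strong bimonoids as in Lemma 2.2.*

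*Proof.* Suppose that $d_n$ is local. Conditions (G1) and (G2) give $h\operatorname{hop}=\operatorname{dist}+o(1)$ uniformly, by choosing nodes along a geodesic.

For each value $j$ of the hop distance, draw a uniform pair with that value, and let $\varphi_n(j)$ be its $d_n$-distance. Independently draw a uniform pair $(x,y)$, and let $(x',y')$ be the pair drawn for $\operatorname{hop}(x,y)$. Both pairs are uniform. Theorem 4.2 with $G_n'=G_n$ gives
$$\mathbb E\min\big(1,|d_n(x,y)-\varphi_n(\operatorname{hop}(x,y))|\big)\to0.$$
Fix a choice of $\varphi_n$ that is no worse than average, and apply Markov's inequality. ∎

**Corollary 4.4.** *Take two sequences of neighborhood graphs with the same dimension and bandwidth, and admissible rules $g_n$. Suppose that on uniform random pairs the two distances converge in probability to continuous functions $d_\infty$ and $d'_\infty$ that vanish on the diagonals. Then one function $\varphi$ satisfies both $d_\infty=\varphi\circ\operatorname{dist}$ and $d'_\infty=\varphi\circ\operatorname{dist}$.*

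*Proof.* Take a pair of points in $M$ and a pair in $M'$ with equal geodesic distances. Draw $x,y,x',y'$ uniformly among the nodes within $\delta/4$ of these four points. The pairs are spread and $|L-L'|\le\delta$, so (7) holds with probability $1-o(1)$. Every pair in (7) is spread, so each distance may be replaced by its limit, at an error that vanishes in probability.

Letting $\delta'\to0$ and then $\delta\to0$ shows that the two limits agree at the chosen pairs. The same argument applies when both pairs lie in one manifold. ∎

For example, consider $\varepsilon$-graphs on a flat torus. Such limits are identical for uniform data and for two clusters separated by a valley of arbitrarily low fixed density. On a dumbbell surface, two points on opposite sides of the neck are exactly as close as two points at the same geodesic distance within one bell.

*Remark 4.5.* Every continuous nondecreasing subadditive $\varphi$ with $\varphi(0)=0$ occurs as a limit. Take $g_n(F)=\frac12\varphi(h\min\{t:F[t]>0\})$, which comes from the min-plus semiring.

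## 5. Conclusion

We have shown that a universal hitting-path metric on large unweighted neighborhood graphs cannot both resolve small distances and register connectivity beyond shortest paths. On regular graphs this covers every semiring and strong bimonoid, with any dependence on the sample size. A metric that meets both goals must give up one of our hypotheses, for instance by using more than the hitting laws of the pair, as diffusion distances do.

The result is asymptotic and concerns the values of the metric. A lost metric may still rank neighbors usefully through its lower-order terms. We have not treated nonconstant edge costs, rules that are metrics only on undirected graphs, or the sparser graphs in dimensions two to four that (G3) excludes.

## A. Proof of Lemma 3.2

Let $P$ be the transition matrix and $\pi$ its stationary law, so that $1/(Kn)\le\pi(x)\le K/n$. Inner products are taken in $L^2(\pi)$. Let $Q$ be the restriction of $P$ to $V\setminus\{y\}$, and let $1-p$ be its largest eigenvalue. We take $p_y=p$.

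**Bounds on the rate.** Testing the Rayleigh quotient with the indicator of $V\setminus\{y\}$ gives $p\le\pi(y)/(1-\pi(y))\le2K/n$. Let $\phi$ be a unit eigenfunction for $1-p$, extended by $\phi(y)=0$, and put $a=\langle\phi,1\rangle$. The spectral gap gives
$$p\tau\ge\operatorname{Var}\phi=1-a^2.$$
Also $\operatorname{Var}\phi\ge\pi(y)a^2$. Thus $a^2\ge1-p\tau\ge1/2$ and $p\ge1/(2Kn\tau)\ge n^{-2}$.

**Tameness.** As in Aldous & Brown (1992), for even $t$,
$$\sum_x\pi(x)\Pr(T_{xy}>t)=\langle1,Q^t1\rangle\ge a^2(1-p)^t\ge1-p(\tau+t).$$
Hence $\sum_x\pi(x)\Pr(T_{xy}\le N_1)\le2pN_1$. By Markov's inequality, (T1) fails for $O(nN_1/W)=O(n^{1-\gamma})$ nodes.

Let $x$ satisfy (T1). By interlacing, all other eigenvalues of $Q$ have modulus at most $1-1/\tau$. Therefore
$$\Pr(T_{xy}>t)=c_x(1-p)^t+r_t,\qquad|r_t|\le\sqrt{Kn}\,e^{-t/\tau}.$$
Since $N/\tau\ge n^\gamma$, the sum $\sum_{t\ge N}|r_t|R^t$ decays faster than every power of $n$. Taking $t=N$ and using (T1) gives $c_x=1+o(1)$. Now (T2) and (T3) follow from
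$$F_{xy}[t]=c_xp(1-p)^{t-1}+r_{t-1}-r_t,\qquad F_{xy}[t]-p\Pr(T_{xy}\ge t)=(1-p)r_{t-1}-r_t.$$
Hitting laws of finite chains are rational, so $F_{xy}$ is tame.

**Proof of (3).** Replacing the last edge of a hitting path by the other two sides of a triangle shows that $F_{xy}[l+1]\ge F_{xy}[l]/n$. Prepending a closed walk that avoids $y$ shows that $F_{xy}[l+2j]\ge Q^{2j}(x,x)F_{xy}[l]$. For $j\le N$, reversibility, Cauchy–Schwarz and (T1) give
$$Q^{2j}(x,x)\ge\frac1K\sum_uQ^j(x,u)^2\ge\frac{\Pr(T_{xy}>j)^2}{Kn}\ge\frac1{4Kn}.$$
Thus $F_{xy}[l]\le4Kn^2F_{xy}[t]$ for $l\le t\le N$. Summing over $l$ proves (3). ∎

## B. Proof of Lemma 3.3

For $\{i,j,k\}=\{1,2,3\}$, define
$$a_{ij}=\frac{F_{ij}-F_{ik}F_{kj}}{1-F_{jk}F_{kj}}.$$
These rational series have zero constant term, and substitution gives
$$F_{ij}=a_{ij}+a_{ik}F_{kj}.\tag{8}$$
Given the $a_{ij}$, this system determines the $F_{ij}$ coefficient by coefficient. Hitting laws satisfy the same system when $a_{ij}$ is the series of hitting paths from $i$ to $j$ that avoid $k$. It suffices to build a chain with these series.

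### B.1. The Coefficients Are Nonnegative

**Early coefficients.** For $N<t\le N_1$, conditions (T1) and (T2) give
$$(F_{ik}F_{kj})[t]\le p_kp_jW^2\le p_j/2\le F_{ij}[t].$$
With the hypothesis, this shows that the numerator of $a_{ij}$ is nonnegative up to order $N_1$. The series $1/(1-F_{jk}F_{kj})$ has nonnegative coefficients. Hence $a_{ij}[t]\ge0$ for $t\le N_1$.

**Late coefficients.** Put $\zeta=z/(1-z)$ and $Y_{ij}=F_{ij}-p_j\zeta(1-F_{ij})$. If $T$ has law $F_{ij}$, then $Y_{ij}[t]=F_{ij}[t]-p_j\Pr(T\ge t)$ for $t\ge1$. By (T1) and (T3), on the disc $|z|\le R$,
$$|Y_{ij}|\le10p_jW\le\eta:=20KW/n=o(1).$$
Being rational, $Y_{ij}$ is analytic on a neighborhood of this disc. Substituting $F_{ij}=(p_j\zeta+Y_{ij})/(1+p_j\zeta)$ gives $a_{ij}=\Psi/\Delta$, where
$$\begin{aligned}\Psi&=(1-z)(Y_{ij}-Y_{ik}Y_{kj})+z\big(p_j(1-Y_{ik})+p_k(Y_{ij}-Y_{kj})\big),\\ \Delta&=(1-z)(1-Y_{jk}Y_{kj})+z\big(p_j(1-Y_{jk})+p_k(1-Y_{kj})\big).\end{aligned}$$

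Let $\bar p=p_j+p_k$, and note that $\bar pN\to0$. On the disc,
$$|\Delta-(1-z)|\le\eta^2|1-z|+3\bar p.\tag{9}$$
On its boundary $|1-z|\ge1/N$, so the right side is at most $|1-z|/2$. By Rouché's theorem, $\Delta$ has exactly one zero $z_1$ in the disc, and this zero is simple. Since $\Delta(1)>0>\Delta(R)$, it is real and greater than 1. By (9), $z_1=1+O(\bar p)$.

Cauchy's estimate for (9), on the circle of radius $1/(2N)$ about $z_1$, gives
$$\Delta'(z_1)=-1+O(\eta^2+\bar pN)=-1+o(1).$$
Since $|Y_{ij}|,|Y_{kj}|\le10p_jW$ and $\bar pW\to0$, we have $\Psi(z_1)=(1+o(1))p_j$. On the boundary circle, $|\Psi|=o(|1-z|)$, so $|a_{ij}|\le1$ there. The residue theorem yields
$$a_{ij}[t]=c_{ij}z_1^{-t-1}+\epsilon_t,\qquad c_{ij}=(1+o(1))p_j,\qquad|\epsilon_t|\le R^{-t}.\tag{10}$$
For $t>N_1$ we have $(R/z_1)^t\ge\exp(n^\gamma/4)$, whereas $p_j\ge n^{-2}$. Thus $a_{ij}[t]>0$.

Summing the coefficients in (8) gives $a_{ij}(1)+a_{ik}(1)=1$. As $\Delta$ is symmetric in $j$ and $k$, both $a_{ij}$ and $a_{ik}$ have the simple pole $z_1$ and no other pole in the disc.

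### B.2. Construction of a Chain

We use the following case of a theorem of O'Cinneide (1990); see also Maier (1991).

*A probability law on the positive integers whose generating function is rational and has a unique pole of minimal modulus is the law of the absorption time of a finite Markov chain, started from some initial distribution.*

Take disjoint such chains for the six laws $a_{ij}/a_{ij}(1)$, and identify the absorbing state of the chain for $(i,j)$ with node $j$. From node $i$, choose this chain with probability $a_{ij}(1)$ and move according to the law of its state at time one. Delete the states that cannot be reached from $\{1,2,3\}$. The result is strongly connected and has the required path series.

### B.3. Construction of a Regular Chain

Suppose now that the six laws are $D$-integral. Then so are the $a_{ij}$. We first build a graph with the correct path counts, and then make it regular.

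**An invariant lattice.** Fix $i$, and let $s_0$ be the sequence of pairs $(D^ta_{ij}[t],D^ta_{ik}[t])_{t\ge1}$. Let $\sigma$ be the left shift, and put $s_l=\sigma^ls_0$. By rationality, the real span $X$ of the $s_l$ has finite dimension. Its elements are therefore determined by a fixed finite number of terms. The group $\mathcal L$ generated by the integer sequences $s_l$ is thus a full lattice in $X$, and $\sigma\mathcal L\subset\mathcal L$.

For $s\in X$, let $\alpha(s)$ and $\beta(s)$ be the two entries of its first term, and put $u(s)=\sum_{t\ge1}D^{-t}(\alpha+\beta)(\sigma^{t-1}s)$. Then
$$Du(s)=\alpha(s)+\beta(s)+u(\sigma s).\tag{11}$$
Since $u(s_0)=1$, induction shows that each $u(s_l)$ is an integer, and it is positive by B.1. Hence $u$ is integer-valued on $\mathcal L$.

**An invariant cone.** The space $X$ is cyclic for $\sigma$. By the description of the poles in B.1, $\lambda=D/z_1$ is a simple eigenvalue of $\sigma$, and all others have smaller modulus. By (10), $\lambda^{-l}s_l$ converges to an eigenvector $s_*$ on which $\alpha$, $\beta$ and $u$ are positive.

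Write $X=\mathbb Rs_*\oplus X'$ with $X'$ invariant, and choose a norm on $X'$ for which $\|\sigma|_{X'}\|<\lambda$. Define
$$\Gamma_\varepsilon=\{cs_*+s':c\ge0,\ s'\in X',\ \|s'\|\le\varepsilon c\}.$$
For small $\varepsilon$, the forms $\alpha,\beta,u$ are positive on $\Gamma_\varepsilon\setminus\{0\}$. Moreover, $\sigma\Gamma_\varepsilon\subset\Gamma_{\varepsilon'}$ for some $0<\varepsilon'<\varepsilon$. Lattice directions are dense, so there is a cone $\Gamma$, spanned by finitely many lattice vectors, with $\Gamma_{\varepsilon'}\subset\Gamma\subset\Gamma_\varepsilon$.

Then $\sigma\Gamma\subset\Gamma$, and $s_{l_0}\in\Gamma$ for some $l_0\ge1$. By Gordan's lemma, the monoid $\Gamma\cap\mathcal L$ is generated by finitely many nonzero vectors.

**The graph.** Create nodes for $s_0,\dots,s_{l_0-1}$ and for these generators, identifying $s_0$ with $i$. From each such node $s$, draw $\alpha(s)$ edges to $j$ and $\beta(s)$ edges to $k$. Also draw edges to nodes whose vectors sum to $\sigma s$: one edge to $s_{l+1}$ if the node is $s_l$ with $l+1<l_0$, and edges to generators otherwise.

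By linearity, exactly $\alpha(\sigma^{t-1}s_0)=D^ta_{ij}[t]$ hitting paths of length $t$ lead from $i$ to $j$ while avoiding $k$. Do this for $i=1,2,3$ and delete unreachable nodes. The graph is strongly connected. Its nodes have positive integer weights $u$, equal to 1 at the three special nodes. By (11), the heads of the edges leaving any node $s$ have total weight $Du(s)$.

**State splitting.** Suppose that the maximum weight $U$ exceeds 1. By strong connectivity, some node of weight $U$ has an edge to a lighter node, and so has more than $D$ outgoing edges. Any $D$ integers have a nonempty subset whose sum is divisible by $D$. Hence a proper subset of these edges has total head weight $DU'$, for an integer $0<U'<U$.

Split the node into two, of weights $U'$ and $U-U'$. Give the chosen edges to the first and the remaining edges to the second. Replace each edge into the old node, including its loops, by one edge into each new node.

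This preserves the weight identity, strong connectivity and the total weight. A path between special nodes lifts uniquely, since its next edge determines which copy to use. The path counts are therefore preserved as well.

Each split increases the number of nodes, so the process ends with all weights equal to 1. Every node then has $D$ outgoing edges. Giving each edge probability $1/D$ realizes the series $a_{ij}$. ∎

## C. Neighborhood Graphs Are Rapid

From here on, $c$ and $C$ denote positive constants independent of $n$ and of the nodes. We extend functions on $V_n$ to $M$ by making them constant on cells. Sums over $x\sim x'$ run over ordered adjacent pairs.

By (G1) and (G2), $\deg x=(1+o(1))n\rho(x)\upsilon h^\nu$, where $\upsilon$ is the volume of the unit ball. Every edge between distinct nodes forms a triangle with a node near its midpoint. It remains to bound the spectrum. Von Luxburg et al. (2014) prove a gap of the same order for Euclidean domains.

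Let $B\subset\mathbb R^\nu$ be a ball of radius $r\ge h$. Divide the segment between $a,b\in B$ into $l=\lceil4r/h\rceil$ equal parts. The map from $(a,b)$ to any two consecutive division points has Jacobian $l^{-\nu}$. By Cauchy–Schwarz,
$$\iint_{B^2}(\psi(a)-\psi(b))^2\le l^{\nu+2}\iint_{B^2,\ |a-b|\le h/2}(\psi(a)-\psi(b))^2.$$
Apply this in normal coordinates. For a small constant $r_0$, every $o\in M$ and $h\le r\le r_0$, we obtain
$$\operatorname*{avg}_{a,b\in B(o,r)}(\psi(a)-\psi(b))^2\le\frac{C(r/h)^2}{n^2r^\nu h^\nu}\sum_{x\sim x'\text{ in }B(o,2r)}(\psi(x)-\psi(x'))^2.\tag{12}$$
Cover $M$ by finitely many open balls of radius $r_0$ and compare their means through their overlaps. This gives $\operatorname{Var}\psi\le Ch^{-2}\langle\psi,(I-P)\psi\rangle$.

For the other end of the spectrum, the Voronoi regions of a maximal $h/4$-separated set partition $V_n$ into cliques of size at least $cnh^\nu$. In a clique of size $l$,
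$$\sum_{x\ne x'}(\psi(x)+\psi(x'))^2\ge2(l-2)\sum_x\psi(x)^2.$$
Hence $\langle\psi,(I+P)\psi\rangle\ge c\|\psi\|^2$. All eigenvalues other than 1 therefore have modulus at most $1-ch^2$. By (G3), the graphs are rapid for a small fixed $\gamma$. ∎

## D. The Laplace Transform of the Hitting Time

**Lemma D.1.** *For every $\varepsilon,\Theta>0$ there is $C$ such that, for large $n$, all nodes $x,y$ and $0<\theta\le\Theta$,*
$$\Big|-\log\mathbb E\,e^{-\Lambda(\theta)T_{xy}}-\frac{\theta\operatorname{dist}(x,y)}h\Big|\le\frac{\varepsilon\theta}h+C\log n.$$

*Proof.* Put $u(x)=\mathbb E\,e^{-\Lambda(\theta)T_{xy}}$ and $\psi=-\log u\ge0$. Then $u(y)=1$, and $Pu=e^{\Lambda(\theta)}u$ away from $y$. Define
$$\Phi_\theta(s)=\frac{\cosh(\theta s)-1}{\theta^2}=\sum_{j\ge1}\frac{\theta^{2j-2}s^{2j}}{(2j)!}.$$
This extends continuously to $\theta=0$, and $e^{\Lambda(\theta)}-1=\theta^2\,\mathbb E\Phi_\theta(\xi_1)$.

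**Step 1: the lower bound on $\psi$.** The bound is trivial for $\theta<h$, so assume $\theta\ge h$. By smoothing and slightly shrinking the distance function, choose a smooth $f$ with $|f-\operatorname{dist}(\cdot,y)|\le\varepsilon/2$ and $|\nabla f|\le1-c$. By compactness, finitely many such functions serve all $y$. Put $\phi=\theta f/h$.

In normal coordinates at $x$, one step of the walk divided by $h$ converges in law to $\xi$, uniformly in $x$. Consequently, uniformly in $\theta$,
$$\sum_{x'}P(x,x')\cosh(\phi(x')-\phi(x))=1+\theta^2\big(\mathbb E\Phi_\theta(|\nabla f(x)|\xi_1)+o(1)\big)\le e^{\Lambda(\theta)}(1-c\theta^2).$$
Let $v=e^\phi u$. Using reversibility and $2v(x)v(x')\le v(x)^2+v(x')^2$, we get
$$\begin{aligned}\|v\|^2&\le\pi(y)e^{2\phi(y)}+e^{-\Lambda(\theta)}\sum_{x,x'}\pi(x)P(x,x')v(x)v(x')\cosh(\phi(x)-\phi(x'))\\&\le\pi(y)e^{2\phi(y)}+(1-c\theta^2)\|v\|^2.\end{aligned}$$
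Thus $u(x)\le C\theta^{-1}e^{\phi(y)-\phi(x)}$. Since $\theta^{-1}\le n$, this is the required lower bound.

**Step 2: an energy estimate.** At every node, including $y$,
$$\sum_{x'}P(x,x')e^{\psi(x)-\psi(x')}\le e^{\Lambda(\theta)}.\tag{13}$$
For $0\le a\le b$, $s\in\mathbb R$ and $0<\zeta<1$,
$$\begin{aligned}a^2(e^s-1)+b^2(e^{-s}-1)&\ge2a^2(\cosh s-1)-(b^2-a^2)\min(1,|s|)\\&\ge2(1-\zeta)a^2(\cosh s-1)-(1+1/\zeta)(b-a)^2.\end{aligned}$$
The second line uses $b^2-a^2=2a(b-a)+(b-a)^2$ and $s^2\le2(\cosh s-1)$.

Let $\chi:M\to[0,1]$ equal 1 on $B(o,r)$, vanish outside $B(o,(1+\zeta)r)$, and have Lipschitz constant $1/(\zeta r)$. Subtract 1 from (13), multiply by $\chi(x)^2\deg x$ and sum. Applying the last inequality to each edge gives
$$(1-\zeta)\sum_{x\sim x'\text{ in }B(o,r)}\big(\cosh(\psi(x)-\psi(x'))-1\big)\le\Big(e^{\Lambda(\theta)}-1+\frac{C_\zeta h^2}{r^2}\Big)\sum_{x\in B(o,(1+\zeta)r)}\deg x.\tag{14}$$

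**Step 3: a rough upper bound.** Combine (12) with (14) at radius $2r$, taking $\zeta=1/2$. The variance of $\psi$ on a ball of radius $r\in[h,r_0]$ is then at most $C(\theta^2r^2/h^2+1)$. Its mean there differs by at most $C(\theta r/h+1)$ from its mean on any contained ball of half the radius.

By (13), the values of $\psi$ at adjacent nodes differ by at most $\Lambda(\Theta)+\log n$. Hence $\psi(x)$ is within $C\log n$ of its mean on $B(x,r)$ whenever $r\le2h$. Summing over dyadic radii gives
$$|\psi(x)-\psi(x')|\le C\big(\theta\operatorname{dist}(x,x')/h+\log n\big)\tag{15}$$
for $\operatorname{dist}(x,x')\le r_0/2$. A bounded number of intermediate nodes extends (15) to all pairs.

**Step 4: the sharp constant.** Suppose that the upper bound fails for every $C$. Then along a subsequence there are $\theta,x,y$ with
$$\psi(x)>\theta(\operatorname{dist}(x,y)+\varepsilon)/h+C_n\log n,\qquad C_n\to\infty.$$
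By (15), $\theta/(h\log n)\to\infty$. By (15) and Arzelà–Ascoli, we may pass to a further subsequence on which $\theta\to\theta_*\in[0,\Theta]$, the points $x,y$ converge, and $f_n=h\psi/\theta$ converges uniformly to a Lipschitz function $f$. Since $\psi(y)=0$, this function is not 1-Lipschitz.

Fix $o\in M$ and a small $\zeta>0$. Choose $r$ so small that, in normal coordinates on $B(o,2r)$, lengths and $\rho$ are within a factor $1+\zeta$ of their values at $o$. For $a\in B(o,r)$, put
$$q_n(a,\xi)=\frac{f_n(a+(1-2\zeta)h\xi)-f_n(a)}h.$$
For large $n$, the two points lie in cells of equal or adjacent nodes of $B(o,(1+\zeta)r)$. Apply (14) at this radius and divide by $\theta^2$. Using (G2) and $h/\theta\to0$, we obtain
$$\operatorname*{avg}_{a\in B(o,r)}\mathbb E\Phi_\theta(q_n(a,\xi))\le(1+C\zeta)\mathbb E\Phi_\theta(\xi_1)+o(1).$$

Since $\Phi_\theta(s)\ge s^2/2$, the functions $q_n$ are bounded in $L^2$. Moving the difference quotient onto a smooth test function shows that they converge weakly to $(1-2\zeta)\nabla f(a)\cdot\xi$. Each even moment is weakly lower semicontinuous. The series for $\Phi_\theta$ and Fatou's lemma therefore give
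$$\operatorname*{avg}_{a\in B(o,r)}\mathbb E\Phi_{\theta_*}\big((1-2\zeta)\nabla f(a)\cdot\xi\big)\le(1+C\zeta)\mathbb E\Phi_{\theta_*}(\xi_1).$$

Take $o$ to be a Lebesgue point of $\nabla f$, and let $r\to0$ and then $\zeta\to0$. Since $\mathbb E\Phi_{\theta_*}(s\xi_1)$ is strictly increasing in $s\ge0$, we get $|\nabla f(o)|\le1$. This holds almost everywhere, so $f$ is 1-Lipschitz, a contradiction. ∎

## E. Proof of the Bounds in Lemma 4.1

The derivative $\Lambda'$ increases from 0 to 1 on $[0,\infty)$. The ratio $\Lambda'(\theta)/\theta$ extends to a continuous positive function there. Write $T$ for the hitting time, or the sum of two, under consideration.

**Upper bound.** If $L\le\varepsilon$, there is nothing to prove. If $ht<L-\varepsilon/2$, then (G1) gives $\Pr(T\le t)=0$ for large $n$. Otherwise $(L-\varepsilon)/(ht)\le1-c$, so the supremum defining $J(L-\varepsilon,t)$ is attained at a bounded $\theta$. Now use
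$$\Pr(T\le t)\le e^{t\Lambda(\theta)}\,\mathbb E\,e^{-\Lambda(\theta)T}$$
and Lemma D.1 with $\varepsilon/2$ for each summand.

**Lower bound.** We use an exponential change of measure. If $ht<L+\varepsilon$, then $J(L+\varepsilon,t)=\infty$. Otherwise put $\beta=\varepsilon/3$ and define $\theta$ by
$$ht\Lambda'(\theta)=L+\beta.$$
This $\theta$ is bounded in terms of $\varepsilon$ and $M$. Let $t'=t(L-\beta)/(L+\beta)$. By uniform continuity of $\Lambda'(\theta)/\theta$ on bounded intervals, there is a fixed $\eta\in(0,1)$ such that $\theta_\pm=(1\pm\eta)\theta$ satisfy
$$ht\Lambda'(\theta_-)\ge L+\beta/2,\qquad ht'\Lambda'(\theta_+)\le L-\beta/2\quad\text{if }t'>0.$$

Write $\lambda=\Lambda(\theta)$ and $\lambda_\pm=\Lambda(\theta_\pm)$. Choose $C_1$ so that the errors in Lemma D.1 at $\theta$ and $\theta_\pm$ are at most
$$\mathcal E=\frac{\eta\beta\theta}{8h}+C_1\log n.$$
By convexity of $\Lambda$,
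$$\mathbb E[e^{-\lambda T};T>t]\le e^{-(\lambda-\lambda_-)t}\,\mathbb E\,e^{-\lambda_-T}\le\exp\Big(-\frac{\theta L}h-\frac{\eta\beta\theta}{2h}+\mathcal E\Big).$$
The same final bound holds for $\mathbb E[e^{-\lambda T};T<t']$. Indeed, this quantity is zero if $t'\le0$, and is otherwise at most $e^{(\lambda_+-\lambda)t'}\mathbb E\,e^{-\lambda_+T}$.

On the other hand, $\mathbb E\,e^{-\lambda T}\ge\exp(-\theta L/h-\mathcal E)$. Let $\theta_0=C_2h\log n$ for a large constant $C_2$. If $\theta\ge\theta_0$, at least half of this expectation comes from $t'\le T\le t$. Since $\lambda\le\theta\Lambda'(\theta)$, we also have $\lambda(t-t')\le2\beta\theta/h$. Therefore
$$\Pr(T\le t)\ge\tfrac12e^{\lambda t'-\theta L/h-\mathcal E}\ge n^{-C}e^{t\Lambda(\theta)-\theta(L+\varepsilon)/h}\ge n^{-C}e^{-J(L+\varepsilon,t)}.$$

Finally, suppose that $\theta<\theta_0$. By (G3), $\theta_0\to0$. The argument above applies at the time $t_0<t$ defined by $ht_0\Lambda'(\theta_0)=L+\beta$, and gives
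$$\Pr(T\le t)\ge\Pr(T\le t_0)\ge n^{-C}e^{-\theta_0(L+\varepsilon)/h}\ge n^{-C'}.$$
Since $J\ge0$, this completes the proof. ∎
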